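# Approximate Characterization of Robust Solutions of Quadratic Problems with Arbitrary Nominal Data and Almost Commuting Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Barro, Sanogo, Zongo and Traoré describe the robust solutions of a quadratic problem with uncertain cost and constraint by one scenario and one multiplier, assuming that a joint range of quadratic forms is convex. We remove this assumption and bound the resulting error. Let $\varepsilon$ be the largest norm of the commutator of a data matrix with a *perturbation* of the data, after homogenization if there are linear terms. Under a Slater condition with a margin of order $\sqrt\varepsilon$, every robust solution has a single-scenario certificate with tolerance $27(1+\lambda)\sqrt\varepsilon$, where $\lambda$ is the multiplier. The nominal cost and constraint need not commute with each other, even approximately. The uncertainty sets are arbitrary compact convex sets, and the constant is independent of all dimensions. The characterization is exact when $\varepsilon=0$, and the order $\sqrt\varepsilon$ is optimal. For a certain linear cost term and a centered constraint that holds strictly at the origin, we prove a second bound, involving only commutators of Lagrangian Hessians.

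## 1. Introduction

Robust optimization looks for a decision that is feasible in every scenario and has the least worst-case cost [4]. For a nonconvex quadratic problem, one would like to recognize such a decision from a single scenario and a single multiplier.

Without uncertainty, and with one constraint, this is possible under the Slater condition by the theorem of Dines [8] or the lemma of Yuan [16]. Jeyakumar and Li [12] treated an interval-uncertain constraint, assuming that a joint range is convex. Barro, Sanogo, Zongo and Traoré [1] allowed the cost to be uncertain too. They assume convexity of the range of four forms, and verify it in their example through Polyak's result [14] on commuting matrices. Flores-Bazán, García and Pérez [10] found a gap in the non-homogeneous argument of [12] and repaired it with a convexity assumption on more forms. Recent work gives new sufficient conditions for hidden convexity [11] and a complete criterion for three forms [15].

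These results give no conclusion when their hypotheses fail, and an arbitrarily small uncertainty can create a duality gap (Example 1). Nor can one always perturb the data to the commuting case: five almost commuting real symmetric matrices need not be close to commuting ones, uniformly in the dimension [5].

Our purpose is a version of the theorems of [1] without any convexity assumption. The main tool is a robust S-lemma (Theorem 1) whose error depends only on commutators that involve the directions of uncertainty. The nominal pair is free, so this one statement contains both Yuan's lemma and the alternative theorem for commuting matrices. Its proof shows that a maximum of almost commuting forms has no deep local minimum far above the dual bound. A second S-lemma (Theorem 2) admits a common linear term of arbitrary size and direction.

Section 2 describes the model and Section 3 proves the two S-lemmas. Section 4 treats robust solutions, first in the homogeneous case and then in the non-homogeneous one. Section 5 bounds the gap of the optimistic dual, Section 6 gives examples, and Section 7 concludes.

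## 2. The Uncertain Quadratic Model

We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[P,Q]=PQ-QP$. The positive and negative parts of $Q\in\mathbb S_n$ are $Q_\pm\succeq0$, with $Q=Q_+-Q_-$ and $Q_+Q_-=0$. Compact convex sets are always nonempty and finite-dimensional.

For a compact convex set $K\subset\mathbb S_n$, put
$$h_K(x)=\max_{Q\in K}x^TQx,\qquad d(K)=\max_{Q\in K}\lambda_{\min}(Q),\qquad \varepsilon(K)=\max_{P,Q\in K}\|[P,Q]\|.$$
The minimax theorem gives
$$d(K)=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_{Q\in K}\operatorname{tr}(QX).\tag{1}$$
For two such sets, put
$$\varepsilon(K_0,K_1)=\max\big\{\|[M,\Delta]\| : M\in K_0\cup K_1,\ \Delta\in(K_0-K_0)\cup(K_1-K_1)\big\}.$$
This number is zero for any two singletons.

Let $\mathcal U,\mathcal V$ be compact convex sets, and let
$$f_u(x)=x^TA_ux+2a_u^Tx,\qquad g_v(x)=x^TB_vx+2b_v^Tx+\beta_v,$$
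with coefficients affine in $u\in\mathcal U$ and $v\in\mathcal V$. The robust counterpart is
$$\min_{x\in\mathbb R^n}\ F(x):=\max_{u\in\mathcal U}f_u(x)\quad\text{s.t.}\quad G(x):=\max_{v\in\mathcal V}g_v(x)\le0.\tag{R-QCQP}$$
We set $\mathcal A=\{A_u:u\in\mathcal U\}$ and $\mathcal B=\{B_v:v\in\mathcal V\}$.

Up to a factor 2, the model of [1] is the case where $\mathcal U$ and $\mathcal V$ are rectangles, $\mathcal A=A_0+[u_1,u_2]A_1$ and $\mathcal B=B_0+[v_1,v_2]B_1$. There $\varepsilon(\mathcal A,\mathcal B)$ is the largest norm of eight commutators: those of the four endpoint matrices with $(u_2-u_1)A_1$ and $(v_2-v_1)B_1$. The commutator $[A_0,B_0]$ does not enter.

## 3. Almost Commuting Quadratic Forms and S-procedures

We replace separation by a fixed-point argument. Testing a minimax inequality against continuous decision rules is an idea that goes back to Ky Fan [9]. We combine it with Browder's theorem [6]: if $K$ is compact convex and $\Phi:[0,1]\times K\to K$ is continuous, then $\{(t,q):\Phi(t,q)=q\}$ has a connected subset meeting both $t=0$ and $t=1$.

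**Lemma 1.** Let $K$ be a compact convex set of quadratic functions and let $x:[0,1]\times K\to\mathbb R^n$ be continuous. There is a connected set of pairs $(t,q)$, meeting $t=0$ and $t=1$, on which
$$q(x(t,q))=\max_{q'\in K}q'(x(t,q)).$$

**Proof.** Identify $q$ with its coefficient vector, so that $q(x)=\langle q,e(x)\rangle$ with $e$ continuous. Apply Browder's theorem to $\Phi(t,q)=\operatorname{proj}_K\big(q+e(x(t,q))\big)$. At a fixed point, $\langle q'-q,e(x(t,q))\rangle\le0$ for all $q'\in K$. ∎

The next lemma is an almost-orthogonality estimate.

**Lemma 2.** Let $X\succeq0$ and $z\sim N(0,X)$. Let $T:\mathbb R^n\to\mathbb S_n$ be Borel, with $\|T(w)\|\le1$, $T(w)w=0$ and $\|[T(w),T(w')]\|\le\eta$ for all $w,w'$. Then
$$\mathbb E\operatorname{tr}\big(XT(z)^2\big)\le3\eta^{2/3}\operatorname{tr}X.$$

**Proof.** By scaling, assume $\operatorname{tr}X=1$. Call the left side $p$, and assume $0<p\le1$. Let $z'$ be an independent copy of $z$. For $\theta_j=j\pi/k$, $0\le j<k$, put
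$$z_j=\cos\theta_j\,z+\sin\theta_j\,z',\qquad z_j'=-\sin\theta_j\,z+\cos\theta_j\,z',$$
and $T_j=T(z_j)$, $p_j=|T_jz_j'|^2$, $r_j=T_j^2z_j'$. Each pair $(z_j,z_j')$ has the law of $(z,z')$, so $\mathbb Ep_j=p$. Also $\langle r_j,z_j'\rangle=p_j$ and $|r_j|^2\le p_j$.

Let $i\ne j$ and $s=\sin(\theta_j-\theta_i)$. Since $T_iz_i=T_jz_j=0$, we have $T_iz_j=sT_iz_i'$ and $T_jz_i=-sT_jz_j'$. Therefore
$$-s^2\langle r_i,r_j\rangle=\langle T_i^2z_j,T_j^2z_i\rangle=\langle T_iz_j,[T_i,T_j]T_jz_i\rangle+\langle[T_j,T_i]z_j,[T_i,T_j]z_i\rangle.$$
Hence $|\langle r_i,r_j\rangle|\le\eta\sqrt{p_ip_j}+\eta^2|z_i||z_j|/s^2$, and the expectation of the right side is at most $\eta p+\eta^2/s^2$.

Now
$$\sum_jp_j=-\Big\langle\sum_j\sin\theta_j\,r_j,\ z\Big\rangle+\Big\langle\sum_j\cos\theta_j\,r_j,\ z'\Big\rangle.$$
The Cauchy–Schwarz inequality and the identity $\sum_{l=1}^{k-1}\sin^{-2}(l\pi/k)=(k^2-1)/3$ give
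$$(kp)^2\le2\sum_{i,j}\cos(\theta_i-\theta_j)\,\mathbb E\langle r_i,r_j\rangle\le2\big(kp+k^2\eta p+k^3\eta^2/3\big).$$
Take $k=\lceil5/p\rceil\le6/p$. We obtain $p^3\le\frac{10}3\eta p^2+\frac{20}3\eta^2$. If $\eta<(p/3)^{3/2}$, this yields $1<\frac{10}{3\sqrt{27}}+\frac{20}{81}<0.9$, which is false. ∎

We shall apply Lemma 2 to a spectral cutoff. Let
$$\varphi(s)=\int_s^\infty\max\{1-|r+1|,0\}\,dr.$$
Then $0\le\varphi\le1$, $\varphi=0$ on $[0,\infty)$, and $\varphi=1$ on $(-\infty,-2]$.

The triangle function is the Fourier transform of a probability measure $\nu$, so
$$\varphi(s)=-\int e^{i\omega}\,\frac{e^{i\omega s}-1}{i\omega}\,d\nu(\omega).$$
The standard estimate $\|[e^{i\omega P},M]\|\le|\omega|\,\|[P,M]\|$ now gives, for $P,Q\in\mathbb S_n$ and any $M$,
$$\|[\varphi(P),M]\|\le\|[P,M]\|,\qquad\|[\varphi(P),\varphi(Q)]\|\le\|[P,Q]\|.\tag{2}$$
Moreover, $\varphi(-y)=y^2/2$ on $[0,1]$ and $\varphi(-y)\ge y/2$ on $[1,2]$. Thus $\int_0^\infty\varphi(-y)^2y^{-2}dy\ge\frac1{12}+\frac14+\frac12$, and
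$$\int_0^\infty\varphi(Q/t)^2\,dt\succeq\tfrac56Q_-.\tag{3}$$

We also use the fact that a closed subset of $\mathbb R^n\times K$, with $K$ compact, has a Borel selection over its projection to $\mathbb R^n$ [13].

**Lemma 3.** Let $K\subset\mathbb S_n$ be compact convex with $\varepsilon(K)\le\varepsilon$, and put
$$Z(K)=\{w:Q_-w=0\text{ for some }Q\in K\}.$$
If $X\succeq0$, $\operatorname{tr}X=1$ and $z\sim N(0,X)$, then
$$\mathbb P\big(z\in Z(K)\big)\cdot\min_{Q\in K}\operatorname{tr}(XQ_-)\le11\sqrt\varepsilon.$$

**Proof.** Choose a Borel map $w\mapsto Q(w)\in K$ on $Z(K)$ with $Q(w)_-w=0$. Put $T_t(w)=\varphi(Q(w)/t)$ on $Z(K)$ and $T_t(w)=0$ elsewhere. By (2), Lemma 2 applies with $\eta=\varepsilon/t^2$. By (3), the quantity to be bounded is at most
$$\frac65\int_0^\infty\min\{1,3\varepsilon^{2/3}t^{-4/3}\}\,dt=\frac65\cdot4\cdot3^{3/4}\sqrt\varepsilon\le11\sqrt\varepsilon.\qquad∎$$

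A first consequence, needed below, is
$$\min_{|x|=1}h_K(x)\le d(K)+11\sqrt{\varepsilon(K)}.\tag{4}$$
Indeed, shift $K$ by a multiple of $I$ so that the left side is zero. For any $w$, Lemma 1 with $x(t,Q)=Q_-w$ gives $Q\in K$ with $-w^TQ_-^3w=h_K(Q_-w)\ge0$. So $Z(K)=\mathbb R^n$, and (4) follows from Lemma 3 and (1).

To allow a noncommuting nominal pair, we need to control every sufficiently deep basin of $h_K$, and not only the lowest one.

**Proposition 1 (Deep local minima are almost global).** Let $K\subset\mathbb S_n$ be compact convex, $\varepsilon>0$ and $\varepsilon(K)\le\varepsilon$. Let $U$ be a connected component of $\{h_K<0\}$, and let $\ell=\min\{h_K(x):x\in U,\ |x|=1\}$. If $\ell\le-4\sqrt\varepsilon$, then $\ell\le d(K)+23\sqrt\varepsilon$.

**Proof.** The set $U$ is an open cone and $h_K$ vanishes on its boundary. So $\ell$ is attained at a unit vector $x_0\in U$. Put $\mu=2\sqrt\varepsilon$.

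*Step 1: a relaxation tilted towards $x_0$.* Let $C=\{(m,X):X\succeq mm^T\}$. The function $\operatorname{tr}(QX)-2\mu x_0^Tm$ has a saddle point $((m,X),Q^*)$ on the compact convex set $(C\cap\{\operatorname{tr}X=1\})\times K$. By (1), its value is at most $d(K)$. Since $|m|\le1$,
$$\operatorname{tr}(QX)\le d(K)+2\mu\qquad\text{for all }Q\in K.\tag{5}$$

The equation $\operatorname{tr}X=1$ holds at an interior point of $C$, so it has a Lagrange multiplier. Put $Y=X-mm^T$. For some $D\in Q^*+\mathbb RI$, the pair $(m,Y)$ therefore minimizes $m^TDm-2\mu x_0^Tm+\operatorname{tr}(DY)$ over all $m$ and all $Y\succeq0$. Hence
$$D\succeq0,\qquad Dm=\mu x_0,\qquad DY=0.$$

*Step 2: if $Dw=\mu x_0$ and $|w|\le3$, then $Q_-((1-s)x_0+sw)\ne0$ for all $Q\in K$ and $0\le s<1$.*

Suppose that this vector vanishes, and let $T=\varphi(Q/t)$ with $t>0$. Then $Tx_0=-\frac s{1-s}Tw$. By (2),
$$-\mu|Tw||Tx_0|=\langle Tw,TDw\rangle=\langle Tw,DTw\rangle+\langle Tw,[T,D]w\rangle\ge-\frac{3\varepsilon}t|Tw|.$$
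So $|Tx_0|\le\frac{3\sqrt\varepsilon}{2t}$; this also holds if $Tw=0$. By (3),
$$x_0^TQ_-x_0\le\frac65\int_0^\infty\min\Big\{1,\frac{9\varepsilon}{4t^2}\Big\}dt=\frac{18}5\sqrt\varepsilon.$$
This contradicts $x_0^TQx_0\le\ell\le-4\sqrt\varepsilon$.

*Step 3: every $w$ as in Step 2 belongs to $Z(K-\ell I)$.*

Suppose that $(Q-\ell I)_-w\ne0$ for all $Q\in K$. Let $x(t,Q)$ run through the polygonal path
$$x_0\ \longrightarrow\ Q_-x_0\ \longrightarrow\ Q_-w\ \longrightarrow\ (Q-\ell I)_-w,$$
spending time $1/3$ on each segment. This is continuous in $(t,Q)$. We check that $x^TQx<0$ along the path.

- On the first segment, $x=(1-s)x_0+sQ_-x_0$, and $x^TQx\le(1-s)^2x_0^TQx_0-s^2x_0^TQ_-^3x_0<0$.
- On the other two, $x$ lies in the negative spectral subspace of $Q$. It is nonzero on the third, endpoints included, because $Q_-\succeq(Q-\ell I)_-\succeq0$ and these matrices commute. It is nonzero on the rest of the second by Step 2.

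The image under $x$ of the connected set in Lemma 1 thus lies in $\{h_K<0\}$. It contains $x_0$, so it lies in $U$. At $t=1$ we obtain a point $x_1=(Q-\ell I)_-w\in U$ with $h_K(x_1)=x_1^TQx_1<\ell|x_1|^2$. This contradicts the definition of $\ell$.

*Step 4: averaging.* Let $\xi\sim N(0,1)$ and $y\sim N(0,Y)$ be independent. Then $z=\xi m+y\sim N(0,X)$, and $w=z/\xi$ satisfies $Dw=\mu x_0$ almost surely. Moreover,
$$\mathbb P(|w|>3)\le\mathbb P(|\xi|<|y|/2)\le\tfrac12\sqrt{2/\pi}\ \mathbb E|y|<0.4.$$
The set $Z(K-\ell I)$ is stable under real scalar multiplication, so it contains $z$ with probability at least $0.6$. Lemma 3 gives $Q\in K$ with $\operatorname{tr}(QX)\ge\ell-19\sqrt\varepsilon$. Together with (5), this proves the proposition. ∎

The next theorem is the counterpart, without convexity, of the alternative theorem [1, Theorem 2]. The continuity argument in $s$ follows the idea of Yuan's proof for two forms [16].

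**Theorem 1 (Robust S-lemma).** Let $K_0,K_1\subset\mathbb S_n$ be compact convex and $\varepsilon=\varepsilon(K_0,K_1)$. Suppose that no $x$ satisfies both $h_{K_0}(x)<0$ and $h_{K_1}(x)<0$. Then there are $s\in[0,1]$, $Q_0\in K_0$ and $Q_1\in K_1$ with
$$(1-s)Q_0+sQ_1\succeq-27\sqrt\varepsilon\,I.$$

**Proof.** By compactness, it suffices to prove this for every positive $\varepsilon\ge\varepsilon(K_0,K_1)$. Put $K_s=(1-s)K_0+sK_1$ and $h_s=h_{K_s}=(1-s)h_0+sh_1$. The identity $[P,Q]=[P,Q-P]$ and bilinearity give $\varepsilon(K_s)\le\varepsilon$. We must find $s$ with $d(K_s)\ge-27\sqrt\varepsilon$.

Suppose that $s=0$ fails. By (4), $h_0$ takes a value below $-16\sqrt\varepsilon$ on the unit sphere. Let $S=\{x:|x|=1,\ h_0(x)<0\}$ and $\ell(s)=\inf_Sh_s$. The function $\ell$ is Lipschitz, $\ell(0)<-16\sqrt\varepsilon$, and $\ell(1)\ge0$ by hypothesis. Choose $s$ with $\ell(s)=-4\sqrt\varepsilon$, and let $x_0\in\overline S$ attain this value.

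The open sets $\{h_0<0\}$ and $\{h_1<0\}$ are disjoint and cover $\{h_s<0\}$. The point $x_0$ is not in the second, since it is a limit of points of the first. So its component in $\{h_s<0\}$ lies in $\{h_0<0\}$. The minimum of $h_s$ over the unit vectors of this component is therefore exactly $-4\sqrt\varepsilon$. Proposition 1 gives $d(K_s)\ge-27\sqrt\varepsilon$. ∎

**Remark 1.** There is no analogue for three families, even singletons. The forms $x_1x_2$, $x_2x_3$, $x_3x_1$ are never all negative, and no convex combination of them is positive semidefinite [15, Example 2].

Homogenizing a linear term can create large commutators. The following theorem avoids homogenization.

**Theorem 2 (S-lemma with a common linear term).** Fix $a\ne0$. Let $K$ be a compact convex set of functions $q(x)=x^TQx+2a^Tx+c$ whose matrices satisfy $\|[Q,Q']\|\le\varepsilon$ pairwise. If $\max_{q\in K}q(x)\ge0$ for all $x$, then some $q\in K$ satisfies
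$$q(x)+300\sqrt\varepsilon\,|x|^2\ge0\qquad\text{for all }x.$$

**Proof.** By compactness, we may assume $\varepsilon>0$ and replace $300\sqrt\varepsilon$ by any larger number $\delta$.

*Step 1: for every $w$ there is $q\in K$ with*
$$q(x)+(x-w)^TQ_-(x-w)\ge0\qquad\text{for all }x.\tag{6}$$
For $\sigma>0$, put $r=Qw+a$ and $W=(Q_++\sigma I)^{-1}$. Apply Lemma 1 to the rule $q\mapsto w-Wr$. Since $WQW\preceq W$, we obtain $q\in K$ with
$$0\le q(w-Wr)\le q(w)-r^TWr=\min_x\big\{q(x)+(x-w)^T(Q_-+\sigma I)(x-w)\big\}.$$
Letting $\sigma\downarrow0$ along a subsequence on which $q$ converges gives (6). The left side of (6) is bounded below and has quadratic part $Q_+$, so
$$Qw+a\in\operatorname{range}Q_+.\tag{7}$$

*Step 2: a saddle point.* Scaling $x$ to infinity in the hypothesis gives $\max_Kx^TQx\ge0$ for all $x$. By (4), some member of $K$ has $Q+\delta I\succ0$. For that member,
$$\Psi(m,X;q)=\operatorname{tr}((Q+\delta I)X)+2a^Tm+c$$
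has compact sublevel sets on $C=\{(m,X):X\succeq mm^T\}$. As $K$ is compact, the minimax theorem gives a saddle point $((m,X),q^*)$ on $C\times K$.

Put $Y=X-mm^T$ and $D=Q^*+\delta I$. As in Proposition 1, we have $D\succeq0$, $Dm=-a$ and $DY=0$. The saddle value is $\gamma=\min_x\{q^*(x)+\delta|x|^2\}$, and
$$\gamma\ge q(m)+\operatorname{tr}(QY)+\delta\operatorname{tr}X\qquad\text{for all }q\in K.\tag{8}$$
It remains to show that $\gamma\ge0$.

*Step 3: cutoffs.* Let $z=\xi m+y\sim N(0,X)$ as before. Since $Dz=-\xi a$ and $a\ne0$, the variable $\xi$ is a linear function of $z$. The event $E=\{|\xi|\ge1/2\}$ has probability greater than $0.6$.

On $E$, choose $q$, as a Borel function of $z$, so that (6) holds for $w=z/\xi$, and put $T_t=\varphi(Q/t+I)$. Off $E$, put $T_t=0$. Write $\eta=\varepsilon/t^2$.

By (7), $T_t(D-Q)z=0$ on $E$. Also $Q\preceq-tI$ on the range of $T_t$. Hence, by (2),
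$$t|T_tz|^2\le\langle T_tz,(D-Q)T_tz\rangle=\langle T_tz,[D,T_t]z\rangle\le\frac\varepsilon t|T_tz||z|.$$
Thus $|T_tz|\le\eta|z|$.

Let $\Pi$ be the orthogonal projection onto $z^\perp$, and let $\widetilde T_t=\Pi T_t\Pi$. Then $\widetilde T_tz=0$, and the Frobenius norm of $T_t-\widetilde T_t$ is at most $\sqrt2\,\eta$. For $0\preceq S\preceq I$ one has $\|[M,S]\|=\|[M,S-I/2]\|\le\|M\|$. So, for fixed $t$, the values of $\widetilde T_t$ have pairwise commutators of norm at most $(1+2\sqrt2)\eta\le4\eta$.

Lemma 2 and Minkowski's inequality give
$$\mathbb E\operatorname{tr}(XT_t^2)\le\big(\sqrt3\,(4\eta)^{1/3}+\sqrt2\,\eta\big)^2\operatorname{tr}X.$$
For $\eta\le1/27$ the factor on the right is at most $9\eta^{2/3}$. Since $\|T_t\|\le1$, we conclude that for all $t>0$,
$$\mathbb E\operatorname{tr}(XT_t^2)\le\min\{1,9\eta^{2/3}\}\operatorname{tr}X.$$

*Step 4: averaging.* For $s<0$ and $0<t\le|s|/3$ we have $\varphi(s/t+1)=1$. So $Q_-\preceq3\int_0^\infty T_t^2dt$ on $E$. Integrating the bounds of Step 3 gives
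$$\mathbb E\big[1_E\operatorname{tr}(XQ_-)\big]\le63\sqrt\varepsilon\operatorname{tr}X,\qquad z^TQ_-z\le4\sqrt\varepsilon\,|z|^2\ \text{ on }E.$$
Taking $x=m$ in (6), we get on $E$
$$q(m)+\operatorname{tr}(QY)\ge-2\operatorname{tr}(XQ_-)-2w^TQ_-w\ge-2\operatorname{tr}(XQ_-)-32\sqrt\varepsilon\,|z|^2.$$
Averaging (8) over $E$ yields $\gamma\ge\big(\delta-\frac{158}{0.6}\sqrt\varepsilon\big)\operatorname{tr}X\ge0$. ∎

## 4. Characterization of Robust Solutions

Throughout this section, $\bar x$ is feasible for (R-QCQP) and $\alpha=F(\bar x)$.

**Definition 1.** Let $\sigma,\tau\ge0$. A *certificate for $\bar x$ with tolerance $(\sigma,\tau)$* is a triple $(\bar u,\bar v,\lambda)\in\mathcal U\times\mathcal V\times\mathbb R_+$ such that
$$f_{\bar u}(x)+\lambda g_{\bar v}(x)+\sigma|x|^2+\tau\ge\alpha\qquad\text{for all }x\in\mathbb R^n.\tag{9}$$

**Proposition 2.** Given such a certificate, put $L=A_{\bar u}+\lambda B_{\bar v}+\sigma I$ and $e=\sigma|\bar x|^2+\tau$. Then
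$$\begin{cases}|L\bar x+a_{\bar u}+\lambda b_{\bar v}|^2\le\|L\|\,e&\text{(first-order condition)},\\ \big(F(\bar x)-f_{\bar u}(\bar x)\big)+\lambda|g_{\bar v}(\bar x)|\le e&\text{(worst case and complementary slackness)},\\ L\succeq0&\text{(second-order condition)},\end{cases}\tag{10}$$
and
$$F(\bar x)\le F(x)+\sigma|x|^2+\tau\qquad\text{for every feasible }x.\tag{11}$$
For $\sigma=\tau=0$, conditions (9) and (10) are equivalent.

**Proof.** Let $\psi$ be the left side of (9) minus $\alpha$, and let $r=L\bar x+a_{\bar u}+\lambda b_{\bar v}$. Then
$$\psi(\bar x+y)=\psi(\bar x)+2r^Ty+y^TLy,\qquad\psi(\bar x)=e-\big(F(\bar x)-f_{\bar u}(\bar x)\big)-\lambda|g_{\bar v}(\bar x)|\le e.$$
Nonnegativity of $\psi$ gives $L\succeq0$, $\psi(\bar x)\ge0$ and $|r|^2\le\|L\|\psi(\bar x)$, which is (10). Evaluating (9) at a feasible point gives (11). If $\sigma=\tau=0$, then (10) gives $r=0$, $\psi(\bar x)=0$ and $L\succeq0$, so $\psi\ge0$. ∎

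**Remark 2.** The worst-case condition on $\bar u$ is not printed in [1], but sufficiency requires it. Take $n=1$, $f_u=ux^2$ with $u\in[0,1]$, and $g=x^2-1$. The non-optimal point $\bar x=1$ satisfies the other exact conditions with $\bar u=\lambda=0$.

### 4.1 Homogeneous Case

**Theorem 3 (Characterization of robust solutions).** Let $a_u=b_v=0$ for all $u,v$, and put $\delta=27\sqrt{\varepsilon(\mathcal A,\mathcal B)}$. Assume that $G(x_0)+\delta|x_0|^2<0$ for some $x_0$; if all $\beta_v<0$, one may take $x_0=0$. Then each of the following statements implies the next:

(i) $\bar x$ is a robust optimal solution;

(ii) $\bar x$ has a certificate $(\bar u,\bar v,\lambda)$ with tolerance $(\delta(1+\lambda),0)$ and
$$\lambda\le\frac{F(x_0)+\delta|x_0|^2-\alpha}{-G(x_0)-\delta|x_0|^2};$$

(iii) conditions (10) and (11) hold for such a triple and tolerance.

If $\varepsilon(\mathcal A,\mathcal B)=0$, the three statements are equivalent.

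**Proof.** Assume (i). For $k\ge1$, let
$$K_0=\{\operatorname{diag}(A_u,-k^2\alpha):u\in\mathcal U\},\qquad K_1=\{\operatorname{diag}(B_v,k^2\beta_v):v\in\mathcal V\}.$$
Then $\varepsilon(K_0,K_1)=\varepsilon(\mathcal A,\mathcal B)$.

The set where $h_{K_0}$ and $h_{K_1}$ are both negative is open. If it were nonempty, it would contain a point $(x,t)$ with $t\ne0$. Then $x/(kt)$ would be feasible with cost below $\alpha$, contrary to (i).

Theorem 1 therefore gives $s,\bar u,\bar v$ with
$$(1-s)A_{\bar u}+sB_{\bar v}\succeq-\delta I,\qquad-(1-s)\alpha+s\beta_{\bar v}\ge-\delta/k^2.$$
Let $k\to\infty$ along a subsequence on which $(s,\bar u,\bar v)$ converges. In the limit,
$$(1-s)(f_{\bar u}(x)-\alpha)+sg_{\bar v}(x)+\delta|x|^2\ge0\qquad\text{for all }x.$$
Taking $x=x_0$ shows that $s<1$. Dividing by $1-s$ gives (9) with $\lambda=s/(1-s)$ and $\sigma=\delta(1+\lambda)$. Evaluating (9) at $x_0$ gives the bound on $\lambda$.

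Proposition 2 shows that (ii) implies (iii). When $\delta=0$, (11) is (i). ∎

**Remark 3.** In the model of [1], the characterization is thus exact whenever $A_1$ and $B_1$ commute with all the data. The joint range need not be convex in this case. For instance, take nondegenerate intervals and
$$x^TA_0x=x_1^2-x_2^2,\quad x^TB_0x=2x_1x_2,\quad A_1=\operatorname{diag}(1,1,-1),\quad B_1=\operatorname{diag}(1,1,-2).$$
The range is linearly isomorphic to the product of a half-line and the surface of a circular cone.

### 4.2 Non-homogeneous Case

Put
$$\mathcal M=\left\{\begin{pmatrix}A_u&a_u\\a_u^T&-\alpha\end{pmatrix}:u\in\mathcal U\right\},\qquad\mathcal N=\left\{\begin{pmatrix}B_v&b_v\\b_v^T&\beta_v\end{pmatrix}:v\in\mathcal V\right\}.$$

**Theorem 4 (Characterization of robust solutions).**

(a) Put $\delta=27\sqrt{\varepsilon(\mathcal M,\mathcal N)}$, and assume that $G(x_0)+\delta(1+|x_0|^2)<0$ for some $x_0$. If $\bar x$ is robust optimal, it has a certificate with $\sigma=\tau=\delta(1+\lambda)$ and
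$$\lambda\le\frac{F(x_0)+\delta(1+|x_0|^2)-\alpha}{-G(x_0)-\delta(1+|x_0|^2)}.$$

(b) Assume that $a_u=a\ne0$, $b_v=0$ and $\beta_v<0$ for all $u,v$. Put $\Lambda=|\alpha|/\min_v|\beta_v|$ and
$$\mathcal L=\{A_u+\lambda B_v:u\in\mathcal U,\ v\in\mathcal V,\ 0\le\lambda\le\Lambda\}.$$
If $\bar x$ is robust optimal, it has a certificate with $\lambda\le\Lambda$, $\sigma=300\sqrt{\varepsilon(\mathcal L)}$ and $\tau=0$.

Conversely, in both cases such a certificate implies (10) and (11). When the relevant commutators vanish, it exists if and only if $\bar x$ is robust optimal.

**Proof.** (a) As in Theorem 3, optimality implies that $h_{\mathcal M}$ and $h_{\mathcal N}$ are never both negative. Apply Theorem 1 and evaluate the resulting matrix inequality at $(x,1)$:
$$(1-s)(f_{\bar u}(x)-\alpha)+sg_{\bar v}(x)+\delta(1+|x|^2)\ge0\qquad\text{for all }x.$$
Evaluation at $x_0$ gives $s<1$ and the stated bound on $\lambda=s/(1-s)$. Division by $1-s$ gives (9).

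(b) The origin is feasible, so $\alpha\le0$. The set
$$K=\{f_u+\lambda g_v-\alpha:u\in\mathcal U,\ v\in\mathcal V,\ 0\le\lambda\le\Lambda\}$$
is compact and convex, and its members have the same linear term. By Theorem 2, it suffices to show that $\max_{q\in K}q(x)\ge0$ for every $x$.

If $x$ is feasible, take $\lambda=0$. Otherwise, define $r>1$ by $r^2=\max_vx^TB_vx/|\beta_v|$. Both points $\pm x/r$ are feasible, so
$$r^{-2}h_{\mathcal A}(x)-2r^{-1}|a^Tx|\ge\alpha.$$
Since $r>1$, this gives $F(x)\ge r^2\alpha$. For a maximizing $v$ we have $g_v(x)=|\beta_v|(r^2-1)$. With $\lambda=|\alpha|/|\beta_v|\le\Lambda$, we get $F(x)+\lambda g_v(x)\ge\alpha$, as required.

The converse statements follow from Proposition 2. ∎

**Remark 4.** Suppose that the uncertainty sets are polytopes and the joint range of all the vertex forms is convex. Then the separation argument of [1, 12] allows $\delta=0$ in Theorems 3 and 4(a), whatever the commutators. In the non-homogeneous interval model this argument involves all eight vertex forms; compare [10].

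## 5. Optimistic Dual and Robust Duality Gap

The optimistic dual of (R-QCQP) has value
$$d^*=\sup_{u\in\mathcal U,\ v\in\mathcal V,\ \lambda\ge0}\ \inf_{x\in\mathbb R^n}\{f_u(x)+\lambda g_v(x)\}.\tag{OD-QCQP}$$

**Theorem 5.** Let $\bar x$ be a robust optimal solution with value $\alpha$. Assume the hypotheses of Theorem 3, 4(a) or 4(b), and let $(\sigma,\tau)$ be the tolerance given there. Assume also that $g_{v_0}(x)\ge\kappa(|x|^2-R^2)$ for all $x$, for some $v_0\in\mathcal V$ and $\kappa>0$. Then
$$0\le\alpha-d^*\le\sigma R^2+\tau.$$
In particular, in the homogeneous case with $\beta_v=\beta<0$ for all $v$,
$$0\le\alpha-d^*\le27\,(1+\alpha/\beta)\,R^2\sqrt{\varepsilon(\mathcal A,\mathcal B)}.\tag{12}$$

**Proof.** Weak duality gives $d^*\le\alpha$. Substituting $|x|^2\le g_{v_0}(x)/\kappa+R^2$ in (9) gives
$$f_{\bar u}+\lambda g_{\bar v}+(\sigma/\kappa)g_{v_0}\ge\alpha-\sigma R^2-\tau\quad\text{on }\mathbb R^n.$$
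By convexity of $\mathcal V$, the left side equals $f_{\bar u}+(\lambda+\sigma/\kappa)g_v$ for some $v\in\mathcal V$. This proves the first bound. For (12), take $x_0=0$ in Theorem 3, which gives $\lambda\le\alpha/\beta$. ∎

## 6. Examples

**Example 1 (The order $\sqrt\varepsilon$ is optimal).** Let $0<\rho<1$, $|u|,|v|\le1$, and
$$f_u(x)=-|x|^2+u\rho(x_1^2-x_2^2),\qquad g_v(x)=|x|^2+2v\rho x_1x_2-1,\qquad x\in\mathbb R^2.$$
This is an instance of the homogeneous model of [1], with $\varepsilon=\varepsilon(\mathcal A,\mathcal B)=4\rho^2$.

On the ray of angle $\theta$, the best robust cost is $-(1-\rho|\cos2\theta|)/(1+\rho|\sin2\theta|)$. Since $|\cos2\theta|+|\sin2\theta|\ge1$, we get $\alpha=-1/(1+\rho)$, attained at $\theta=\pi/4$.

Taking traces shows that $A_u+\lambda B_v\succeq0$ forces $\lambda\ge1$. Hence $d^*=-1$, attained at $u=v=0$, $\lambda=1$. The gap is
$$\frac\rho{1+\rho}\ge\frac{\sqrt\varepsilon}4.$$
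Here $R=1$ and the data stay bounded as $\rho\to0$. So the exponent $1/2$ in (12), and hence in Theorem 3, cannot be improved.

**Example 2 (Arbitrary sparse nominal data).** Fix any graph on $n$ vertices. Let $A_0,B_0$ be any symmetric matrices with absolute row sums at most 1 whose off-diagonal entries are supported on the edges. Let $\mathcal U=\mathcal V$ consist of the vectors in $[-1,1]^n$ with sum zero that vary by at most $1/N$ along each edge. Put
$$A_u=A_0+\operatorname{diag}(u),\qquad B_v=3I+B_0+\operatorname{diag}(v),\qquad\beta=-1.$$

For diagonal $\Delta$ we have $[M,\Delta]_{ij}=M_{ij}(\Delta_{jj}-\Delta_{ii})$. Bounding the row and column sums gives $\varepsilon(\mathcal A,\mathcal B)\le2/N$. The scenario $u=v=0$ gives $R^2=1/2$ and $|\alpha|\le1/2$. By (12),
$$\alpha-d^*\le29/\sqrt N.$$
This is uniform in $n$ and in the graph, although both $\|[A_0,B_0]\|$ and the size of the uncertainty can be of order one.

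If the constraint is replaced by $|x|^2\le1$ and any certain linear term is added to the cost, Theorems 4(b) and 5 bound the gap by $300\sqrt{2/N}$, independently of that term.

**Example 3 (Uncertain linear terms must be counted).** Let $n=1$, $f_u=-x^2+2ux$ with $|u|\le1$, and $g=x^2-1$. All Hessians commute, but $\alpha=0$ and $d^*=-1$. So the assumption of a certain linear term cannot be dropped from Theorem 4(b).

## 7. Conclusion

Under a Slater condition with margin, the single-scenario description of robust solutions survives without joint-range convexity, up to an explicit tolerance. The tolerance is governed by the commutators that involve the perturbations, and not by the commutator of the nominal cost and constraint. It vanishes with those commutators, and its square-root order is optimal.

We have not optimized the constants 27 and 300. The proofs use fixed-point theorems, so they do not give an efficient way to compute a decision whose cost is within these bounds of the dual value. Finding one is a natural next step.
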